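# The Price of Locality in Sequential Estimation over Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in a network observe overlapping subsets of $m$ independent random parameters. Each measurement costs $c$, and sampling, stopping and estimation are designed jointly under quadratic loss. We determine how closely $r$ rounds of messages between neighbors can approach the Bayes risk of the best centralized, fully adaptive strategy. We assume bounded degrees, uniformly regular priors and likelihoods, and that each agent can identify its own parameters. For $c$ below a constant and $r$ above a constant, an explicit strategy is within a factor $1+O(r^{-2}+\sqrt c\log(1/c))$ of the centralized optimum. The constants depend only on the degree and regularity bounds, and not on the size of the network. The term $r^{-2}$ is sharp in the worst case: for each $r$, there are rings on which every $r$-round strategy incurs it as $c\to0$. Relative to an oracle design, the worst-case excess risk per parameter has exact order $\sqrt c/r^2+c\log(1/c)$. If parameters are identifiable only from bounded neighborhoods, a number of rounds independent of the network size still attains any factor $1+\epsilon$ for small $c$.**

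## I. INTRODUCTION

In a large sensing network, each unknown quantity is usually seen by several agents, and their relative merit depends on the unknown values. An agent should measure less when its neighbors can do the work more cheaply. Whether they can depends in turn on their own neighbors. Sampling decisions are therefore coupled across the whole network, even though every measurement is local.

Sihag, Heydari and Tajer [1] formulated this problem in search of a compromise between centralized inference, which is too expensive, and isolated inference, which is inefficient. They fix a set of estimators and give a control policy and a stopping rule for them, under the criterion of weak asymptotic pointwise optimality. That criterion concerns convergence in probability on a fixed network as $c\to0$. Their policy also solves a network-wide optimization before each measurement. The motivating question is thus left open: *how much coordination does an arbitrarily large network need in order to be nearly Bayes optimal?*

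This paper answers that question for regular networks of bounded degree in which, as in [1], each agent has a nonsingular Fisher information matrix. For small sampling costs, the worst-case relative price of allowing only $r$ rounds of communication is $\Theta(r^{-2})$, regardless of the size of the network. The comparison is in expected cost, against all control policies, stopping rules and estimators. The optimal allocation may be nonunique, may omit agents, and may jump as the parameters vary. The lower bound persists when a fusion center forms the final estimates, so its cause is the control of sampling.

Asymptotically optimal sequential estimation goes back to [2], and was extended to controlled sampling in [3]–[6]. These studies give first-order limits for a central controller and a fixed number of parameters. Finer results include second-order optimality for a single exponential family [7] and regret bounds for a central controller with a fixed budget [8], [9]. Decentralized estimators attain centralized efficiency in [10] and [11], on a fixed network and with no choice of which agent to sample. We know of no earlier guarantee for the model of [1] that is uniform in the network size, even for centralized strategies.

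Locality has been studied for static decisions with observed inputs, including teams on a chain [12], covering programs [13], random decision networks [14] and strongly convex flows [15]. Here the objective is unknown and must be learned from the measurements being allocated. The exponent two is familiar from smooth convex optimization [16], [17], and our ring is related to the chain examples used there. Our lower bound, however, concerns Bayes risk under independent priors and permits arbitrary messages.

The main obstacle is that the optimal allocation need not depend continuously on the parameters. We show that the optimal *information matrix* nevertheless has a mean squared gradient of order $m$. This yields a van Trees bound whose error is $O(c)$ per parameter. We then show that planning with estimated parameters loses only a second-order amount, again uniformly in $m$.

## II. MODEL AND FORMULATION

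### A. Data Model

There are $K$ agents and $m$ independent real parameters $X=(X_1,\dots,X_m)$, with prior density $\pi=\prod_j\pi_j$. Agent $i$ observes the parameters indexed by $\mathcal I_i$, and $\mathcal S_j$ is the set of agents that observe $X_j$. Two agents are *neighbors* if they share a parameter.

Given $X=x$, all measurements are independent. Those of agent $i$, denoted by $Y^i_1,Y^i_2,\dots$, have a positive density $f_i(\cdot\mid x)$ that depends only on $x_{\mathcal I_i}$. We write $\ell_i=\log f_i$ and $\mathbb E_x=\mathbb E[\,\cdot\mid X=x]$. Vectors and matrices indexed by $\mathcal I_i$ are padded with zeros when needed. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

The assumptions involve one constant $\Lambda\ge2$.

**(A1)** *Degrees.* $1\le|\mathcal I_i|,|\mathcal S_j|\le\Lambda$.

**(A2)** *Priors.* $\pi_j\in C^2(\mathbb R)$, the set $\{\pi_j>0\}$ is an interval with closure $\Theta_j$, and $\int(\pi_j'^2/\pi_j+|\pi_j''|)\le\Lambda$. Put $\Theta=\prod_j\Theta_j$.

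**(A3)** *Likelihoods.* Each $\ell_i$ is $C^3$ in $x\in\Theta$. For all $x\in\Theta$,
$$\mathbb E_x\nabla\ell_i=0,\qquad I_i(x)\triangleq\mathbb E_x[\nabla\ell_i\nabla\ell_i^T]=-\mathbb E_x\nabla^2\ell_i,$$
and $\mathbb E_xe^{|\nabla\ell_i|/\Lambda}$, $\mathbb E_x\|\nabla^2\ell_i\|^4$ and $\mathbb E_x\sup_{x'\in\Theta}\|\nabla^3\ell_i(Y\mid x')\|^4$ are at most $\Lambda$. The matrix $I_i$ has a positive semidefinite $C^2$ extension to $\mathbb R^{\mathcal I_i}$. This extension and its first two derivatives are bounded in norm by $\Lambda$.

**(A4)** *Identifiability.* The extension satisfies $I_i\succeq\Lambda^{-1}\mathrm{Id}$ on the coordinates $\mathcal I_i$. For each $j\in\mathcal I_i$ and $t\in\mathbb N$, some $\Theta_j$-valued function $\tilde X_j$ of $Y^i_1,\dots,Y^i_t$ satisfies $\mathbb E_x|\tilde X_j-x_j|^8\le\Lambda t^{-4}$ for all $x\in\Theta$.

Conditions (A3) and (A4) hold for $Y=g_i(x_{\mathcal I_i})+\text{Gaussian noise}$ when $g_i$ is a smooth injective immersion of a compact box. They also hold for full-rank linear Gaussian models, for which Gaussian priors are allowed. One value of $\Lambda$ serves all bounded-degree networks assembled from finitely many such models.

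Throughout, $C$ and $\kappa$ are positive constants that depend only on $\Lambda$ and may change from line to line. By (A1), $K\le\Lambda m$, and matrices $E_i$ supported on $\mathcal I_i\times\mathcal I_i$ satisfy
$$\Big\|\sum_iE_i\Big\|_F^2\le\Lambda\sum_i\|E_i\|_F^2.\tag{1}$$
The same holds for vectors. We call such a sum *sparse*. It has at most $\Lambda^2$ nonzero entries in each row and column.

### B. Problem Formulation

A *centralized strategy* selects one agent at a time, using all past data and independent randomization. It stops at a time $T=\sum_iN_i$, where $N_i$ is the number of measurements of agent $i$, and reports estimates $\hat X^i_j$. Its risk is the expectation of the cost in [1]:
$$R=\mathbb E\Big[\sum_j\sum_{i\in\mathcal S_j}(\hat X_j^i-X_j)^2+\frac12\sum_j\sum_{i,k\in\mathcal S_j}(\hat X^i_j-\hat X^k_j)^2+cT\Big].$$
Let $R^*(c)$ be the infimum of $R$ over centralized strategies.

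**Definition 1.** *An $r$-round strategy has $r+1$ sensing phases, separated by $r$ exchanges of messages between neighbors. An agent's sampling, messages and estimates depend only on its own measurements, the messages it has received, and randomization independent of the parameters and measurements. The infimum of $R$ over these strategies is $R_r(c)$.*

Serving the agents in turn within each phase makes such a strategy a centralized one, so $R^*\le R_r$. Our lower bounds allow messages of any length, shared randomness and knowledge of the entire model.

The loss for $X_j$ is at least $|\mathcal S_j|$ times the squared error of the agents' average estimate, with equality when they agree. In our strategy they will agree. We therefore rescale $X_j$ by $\sqrt{|\mathcal S_j|}$, which only changes $\Lambda$, and work from now on with
$$R=\mathbb E\big[|\hat X-X|^2+cT\big].$$

## III. SEQUENTIAL DECISION RULES

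For an allocation $a\in[0,\infty)^K$ and $x\in\mathbb R^m$, define
$$M(a,x)=\sum_ia_iI_i(x),\qquad F(a,x)=\operatorname{tr}M(a,x)^{-1}+\sum_ia_i,\qquad V(x)=\inf_aF(a,x),$$
with $F=\infty$ when $M$ is singular. Taking $a_i/\sqrt c$ measurements from agent $i$ and meeting the Cramér–Rao bound would cost $\sqrt c\,F(a,x)$. The *oracle risk* is accordingly
$$R_{\rm or}(c)=\sqrt c\;\mathbb EV(X).$$
Since $\operatorname{tr}M^{-1}\ge m^2/\operatorname{tr}M\ge m^2/(\Lambda^2\sum_ia_i)$, we have
$$V\ge2m/\Lambda.\tag{2}$$

The requirement that every parameter be measured couples the agents. To decouple it, we let parameter $j$ place an order $v_{ij}\ge0$ with each $i\in\mathcal S_j$, and set
$$\mathcal C=\Big\{v\ge0:\ \Lambda^{-3}\le\sum_{i\in\mathcal S_j}v_{ij}\le\Lambda^5\ \text{ for all }j\Big\},\qquad a(v)_i=\sum_{j\in\mathcal I_i}v_{ij},\qquad\mathcal A=a(\mathcal C).$$
The set $\mathcal C$ is a product over $j$, so the Euclidean projection $\Pi$ onto it is local. Variables indexed by $j$ are kept by a designated agent in $\mathcal S_j$. Multiplication by a sparse matrix then takes a bounded number of rounds.

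With $D_j=\sum_{i\in\mathcal S_j}a_i$, assumptions (A3) and (A4) give
$$\Lambda^{-1}\operatorname{diag}(D_j)\preceq M(a,x)\preceq\Lambda\operatorname{diag}(D_j).\tag{3}$$
Hence there is $\gamma=\gamma(\Lambda)\in(0,1)$ such that $M(a+a',x)$ has its spectrum in $[\gamma,1/\gamma]$ whenever $a\in\mathcal A$ and $a'\in[0,1]^K$. These matrices satisfy $\|\mathrm{Id}-\gamma M\|\le\varrho\triangleq1-\gamma^2$.

**Lemma 1.** *Let $x\in\mathbb R^m$ and $a,a'\in\mathcal A$.*

*(i) $F\le Cm$, each first partial derivative of $F$ is bounded by $C$, and the Hessian of $F$ in $(a,x)$ has operator norm at most $C$.*

*(ii) $F(a',x)\ge F(a,x)+\nabla_aF(a,x)\cdot(a'-a)+\kappa\|M(a'-a,x)\|_F^2$.*

*(iii) The infimum $V(x)$ is attained. All minimizers lie in $\mathcal A$ and have the same information matrix $M^*(x)$. Its inverse $B(x)$ satisfies $\operatorname{tr}(BI_iB)\le1$ for all $i$, and $V=2\operatorname{tr}B$.*

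*Proof.* The bounds on $F$ and its first derivatives follow from $\|M^{-1}\|\le1/\gamma$. Along a line with direction $(\dot a,\dot x)$,
$$\ddot F=2\|M^{-1}\dot MM^{-1/2}\|_F^2-\operatorname{tr}(M^{-2}\ddot M).$$
By (1), $\|\dot M\|_F^2\le C(|\dot a|^2+|\dot x|^2)$. Agent $i$ contributes at most $C(\dot a_i^2+|\dot x_{\mathcal I_i}|^2)$ to the last trace in absolute value. This proves (i). If $\dot x=0$, then $\ddot F\ge2\gamma^3\|\dot M\|_F^2$, which proves (ii).

The function $F(\cdot,x)$ is lower semicontinuous and coercive, so it has a minimizer $a$. Put $B=M(a,x)^{-1}$. The first-order conditions say that $\operatorname{tr}(BI_iB)\le1$, with equality if $a_i>0$. Thus $\sum_ia_i=\operatorname{tr}B$ and $V=2\operatorname{tr}B$. For $j\in\mathcal I_i$,
$$\Lambda\ge(B^2)_{jj}\ge B_{jj}^2\ge M_{jj}^{-2}.$$
By (3), $D_j\ge\Lambda^{-3/2}$ and $\|B\|\le\Lambda^{5/2}$. Since $a_iI_i\preceq M$ and $I_i$ has rank at most $\Lambda$,
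$$a_i=a_i\operatorname{tr}(BI_iB)\le\|B\|\operatorname{tr}(a_iI_iB)\le\Lambda\|B\|.\tag{4}$$
It follows that $v_{ij}=a_i/|\mathcal I_i|$ defines a point of $\mathcal C$, so $a\in\mathcal A$. Uniqueness of $M^*$ follows from (ii). ∎

### A. Estimator Design

For the data available at a stopping time, let $S(x)$ be the gradient of the total log-likelihood. Write
$$S=S(X),\qquad J=-\nabla S(X),\qquad H=\sum_iN_iI_i(X).$$
If the stopping time has finite mean, optional stopping gives
$$\mathbb E[S\mid X]=0,\qquad\mathbb E[SS^T\mid X]=\mathbb E[H\mid X]=\mathbb E[J\mid X].\tag{5}$$

Suppose that $N_i=\lceil t\bar a_i\rceil$ at this time, where $t\ge1$ is deterministic and $\bar a\in\mathcal A$ may depend on the data. Each $\mathcal S_j$ contains an agent with $\bar a_i\ge\Lambda^{-4}$. Let $\tilde X_j$ be the estimate in (A4) from the first $\lceil\Lambda^{-4}t\rceil$ measurements of such an agent. Given an integer $L\ge1$, put $\hat H=\sum_iN_iI_i(\tilde X)$ and compute
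$$w_0=0,\qquad w_{l+1}=w_l+\frac\gamma t\big(S(\tilde X)-\hat Hw_l\big),\qquad\hat X=\tilde X+w_L.\tag{6}$$
This is a local implementation of the classical one-step estimator. It takes $CL$ rounds, including the announcement of $\hat X_j$ to $\mathcal S_j$.

**Lemma 2.** *Let $\delta\ge t^{-1}+L^{-2}$. Then $\hat X-X=\hat H^{-1}S+\eta$, and*
$$\mathbb E|\eta|^2\le Cm\delta/t,\qquad\mathbb E|\hat X-X|^2\le Cm/t,$$
$$\mathbb E\|\hat H/t-M(\bar a,X)\|_F^2\le Cm/t,\qquad\mathbb E\|H-J\|_F^2\le Cmt.$$

*Proof.* Put $h=\tilde X-X$. Each $\tilde X_j$ is one of at most $\Lambda$ estimators with a deterministic sample size, so $\|h_j\|_{L^8}\le Ct^{-1/2}$. With (1), this gives the third bound.

Let $J_i$ be the contribution of agent $i$ to $J$. Since $N_i\le Ct$, Doob's inequality and the fourth-moment bound for independent sums show that $J_i-N_iI_i(X)$ has $L^4$ norm at most $C\sqrt t$. This gives the fourth bound.

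By Taylor's formula, the contribution of agent $i$ to $\zeta=S(\tilde X)-S+\hat Hh$ has norm at most
$$\|J_i-N_iI_i(X)\|\,|h_{\mathcal I_i}|+C\Big(t+\sum_{\tau\le Ct}\sup_{x'}\|\nabla^3\ell_i(Y^i_\tau\mid x')\|\Big)|h_{\mathcal I_i}|^2.$$
Hölder's inequality bounds its $L^2$ norm by $C$, so $\mathbb E|\zeta|^2\le Cm$. The limit of (6) is $w_\infty=\hat H^{-1}(S+\zeta)-h$. By (5), $\mathbb E|S|^2\le Cmt$, and hence $\mathbb E|w_\infty|^2\le Cm/t$.

Finally, $\eta=\hat H^{-1}\zeta+w_L-w_\infty$ and $|w_L-w_\infty|\le\varrho^L|w_\infty|$. Therefore $\mathbb E|\eta|^2\le Cm(t^{-2}+\varrho^{2L}/t)$, which gives the first two bounds. ∎

### B. Stopping Rule and Control Policy

The control policy uses the following planning procedure.

**Lemma 3.** *Let $x\in\mathbb R^m$, with $x_j$ known to $\mathcal S_j$, and let $L\in\mathbb N$. In $CL$ rounds, with messages of $CL^5$ real numbers, the agents can compute a random $a\in\mathcal A$ such that*
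$$\mathbb EF(a,x)\le V(x)+Cm/L^2.$$

*Proof.* We describe an ideal iteration and then implement it locally.

*Step 1: acceleration.* By Lemma 1, $\phi(v)=F(a(v),x)$ is convex on $\mathcal C$, and its gradient is $\beta$-Lipschitz for some $\beta=\beta(\Lambda)$. We use the accelerated scheme of [20], [21]. Start from $v_0=z_0=(1/|\mathcal S_j|)_{ij}$, put $\theta_l=2/(l+2)$, and set
$$y_l=(1-\theta_l)v_l+\theta_lz_l,\qquad z_{l+1}=\Pi\Big(z_l-\frac{g_l}{\beta\theta_l}\Big),\qquad v_{l+1}=(1-\theta_l)v_l+\theta_lz_{l+1},\tag{7}$$
where $g_l$ approximates $\nabla\phi(y_l)$. Let $v^*$ minimize $\phi$, and note that $\operatorname{diam}\mathcal C\le C\sqrt m$. Smoothness and convexity give
$$\phi(v_{l+1})-V\le(1-\theta_l)(\phi(v_l)-V)+\theta_l\nabla\phi(y_l)\cdot(z_{l+1}-v^*)+\tfrac\beta2\theta_l^2|z_{l+1}-z_l|^2.$$
By the projection inequality, the last two terms sum to at most
$$\tfrac\beta2\theta_l^2\big(|z_l-v^*|^2-|z_{l+1}-v^*|^2\big)+C\sqrt m\,\theta_l|g_l-\nabla\phi(y_l)|.$$
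Divide by $\theta_l^2$ and sum, using $\theta_0=1$ and $(1-\theta_l)/\theta_l^2\le1/\theta_{l-1}^2$. This yields
$$\mathbb E\phi(v_L)-V\le Cm/L^2+C\sqrt m\max_{l<L}\mathbb E|g_l-\nabla\phi(y_l)|.\tag{8}$$

*Step 2: gradients.* We have $\partial F/\partial a_i=1-\sum_{j,k\in\mathcal I_i}(I_i)_{jk}(M^{-2})_{jk}$. We estimate these entries by random probing, in the spirit of [22]. Let the $G_l$ be independent $m\times L^4$ matrices with independent $\mathcal N(0,L^{-4})$ entries, and put
$$U_l=M(a(y_l),x)^{-1}G_l.$$
Given $y_l$, the inner product of rows $j$ and $k$ of $U_l$ has mean $(M^{-2})_{jk}$ and variance at most $CL^{-4}$.

To define $g_l$, project each row onto the ball of radius $2/\gamma$ and substitute the resulting inner products for the entries of $M^{-2}$. Let $\omega_l^2$ be the sum of the squared norms of the rows of $U_l$ outside this ball. By chi-square tail bounds, each row is outside with probability at most $e^{-\kappa L^4}$, and $\mathbb E\omega_l^2\le Cme^{-\kappa L^4}$. Thus $\mathbb E|g_l-\nabla\phi(y_l)|^2\le CmL^{-4}$, and the right side of (8) is at most $Cm/L^2$.

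*Step 3: local implementation.* We run all $L$ iterations concurrently, as in waveform relaxation [23]. The agents keep approximations $v_l',z_l',U_l'$, initially $v_0,v_0,0$. In one *sweep*, simultaneously for all $l<L$, they perform
$$U_l'\leftarrow U_l'+\gamma\big(G_l-M(a(y_l'),x)U_l'\big)$$
and recompute $(v'_{l+1},z'_{l+1})$ by (7) from the current $(v_l',z_l',U_l')$. A sweep takes $C$ rounds, and all $v_l',z_l'$ remain in $\mathcal C$.

Define the errors
$$\xi_{2l}=|v_l'-v_l|+\theta_l|z_l'-z_l|,\qquad\xi_{2l+1}=\|U_l'-U_l\|_F.$$
Then $\xi_0=0$, and the errors after a sweep satisfy
$$\xi^+_{2l+1}\le\varrho\,\xi_{2l+1}+C\xi_{2l}+C\omega_l,\qquad\xi^+_{2l+2}\le C(\xi_{2l}+\xi_{2l+1}).$$
The first inequality uses $\|M(a(y_l')-a(y_l),x)U_l\|_F\le C|y_l'-y_l|+C\omega_l$, obtained by separating the rows inside and outside the ball. The second holds because $\Pi$ is nonexpansive, $\theta_{l+1}\le\theta_l$, and $g_l$ is a $C$-Lipschitz function of $U_l$.

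Choose $\lambda\in(0,1/2)$ with $\varrho'=\varrho+2C\lambda<1$. The weighted error $\Xi=\sum_h\lambda^h\xi_h$ satisfies
$$\Xi^+\le\varrho'\,\Xi+C\sum_l\omega_l,$$
and initially $\mathbb E\Xi\le C\sqrt m$. After $C'L$ sweeps, with $C'=C'(\Lambda)$ large enough,
$$\mathbb E|v_L'-v_L|\le C\sqrt m\,\lambda^{-2L}\big(\varrho'^{\,C'L}+Le^{-\kappa L^4}\big)\le C\sqrt m/L^2.$$
Since $|\nabla\phi|\le C\sqrt m$, the output $a(v_L')$ has the required property. ∎

We now specify the strategy. Given $c\le1/2$ and $L\in\mathbb N$, put
$$n=c^{-1/2},\qquad q=\lfloor\log_2\min(n,L^3)\rfloor,\qquad t_k=2^{k-q}n,\qquad L_k=2^{(k-q)/3}L\qquad(0\le k\le q).$$
All $t_k$ and $L_k$ are at least one. Let $\bar a^0=a(v_0)$.

1) **Control Policy:** In stage $k$, agent $i$ samples until it holds $\lceil t_k\bar a_i^k\rceil$ measurements in total. The agents compute $\hat X^k$ by (6), with $\lceil L_k\rceil$ iterations. If $k<q$, they apply Lemma 3 at $x=\hat X^k$ with parameter $\lceil L_k\rceil$ and fresh randomness. They call its output $a^{k+1}$ and set
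$$\bar a^{k+1}=(\bar a^k+a^{k+1})/2.$$
The sample sizes never decrease, because $t_{k+1}\bar a^{k+1}=t_k\bar a^k+t_ka^{k+1}$.

2) **Stopping Time:** Agent $i$ stops at $N_i=\lceil n\bar a_i^q\rceil$ measurements and reports its coordinates of $\hat X^q$.

The strategy uses $C\sum_k\lceil L_k\rceil\le r_0L$ rounds, for some $r_0=r_0(\Lambda)$. Given $r\ge r_0$ rounds, we take $L=\lfloor r/r_0\rfloor$.

**Remark 1.** *The strategy does not need the network size, and it uses the priors only through their supports. Apart from evaluating its own estimators, scores and Fisher matrices, each agent performs $O(r^6)$ arithmetic operations. For a fixed accuracy, the total work of coordination is linear in the size of the network.*

## IV. PERFORMANCE ANALYSIS

**Theorem 1.** *Assume (A1)–(A4). For all $0<c\le1/2$ and $r\ge r_0$,*
$$R_{\rm or}(c)-Cmc\ \le\ R^*(c)\ \le\ R_r(c)\ \le\ R_{\rm or}(c)+Cm\Big(\frac{\sqrt c}{r^2}+c\log\frac1c\Big).\tag{9}$$
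*The strategy of Section III satisfies the upper bound. Consequently, for $c\le c_0(\Lambda)$,*
$$\frac{R_r(c)}{R^*(c)}\le1+C\Big(\frac1{r^2}+\sqrt c\log\frac1c\Big).$$

The last assertion follows from (9) and (2). Neither error term in the upper bound of (9) can be improved.

**Theorem 2.** *There are absolute constants $\Lambda_0,\kappa,C>0$ for which the following networks exist and satisfy (A1)–(A4) with $\Lambda=\Lambda_0$.*

*(a) For every $r\ge1$, there are arbitrarily large rings, with a measurement model depending on $r$, on which*
$$R_r(c)\ge R_{\rm or}(c)+m\big(\kappa\sqrt c/r^2-Cc\big)\qquad\text{for all }c>0.$$
*This holds even if the final estimates may use all the data in the network.*

*(b) There is a network with one parameter and two agents on which $R^*(c)\ge R_{\rm or}(c)+\kappa c\log(1/c)$ for all sufficiently small $c$.*

To combine the theorems, fix $\Lambda\ge\Lambda_0$ and take suprema over all networks satisfying (A1)–(A4). For $r\ge r_0$ and $c\le c_0(\Lambda)$,
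$$\sup\frac{R_r(c)-R_{\rm or}(c)}m\asymp\frac{\sqrt c}{r^2}+c\log\frac1c.$$
Letting $r\to\infty$ in (9) also gives $R^*\le R_{\rm or}+Cmc\log(1/c)$. Hence, if in addition $r^2\sqrt c\log(1/c)$ is below a small constant,
$$\sup\frac{R_r(c)}{R^*(c)}=1+\Theta(r^{-2}).$$

An agent that takes scalar measurements of several parameters may violate (A4). The following weaker condition accommodates such agents.

**(A4′)** $\sum_iI_i(x)\succeq\Lambda^{-1}\mathrm{Id}$ for all $x\in\mathbb R^m$. For each $j$ and $t$, an estimator as in (A4) can be formed from the first $t$ measurements of each agent within distance $\Lambda$ of $\mathcal S_j$.

**Theorem 3.** *For every $\epsilon>0$ there are $r$ and $c_0>0$, depending only on $\epsilon$ and $\Lambda$, such that $R_r(c)\le(1+\epsilon)R^*(c)$ for all $c\le c_0$ and all networks satisfying (A1)–(A3) and (A4′).*

Theorems 1 and 3 are proved in this section, and Theorem 2 in Section V.

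### A. Lower Bound for All Strategies

Let $s=\nabla\log\pi(X)$. By (A2), $\mathbb Es_j^2\le\Lambda$ and $\mathbb E|\partial_js_j|\le\Lambda$.

Regard the random seeds as part of the data. The data at a stopping time then have density $\prod_i\prod_{\tau\le N_i}f_i(Y^i_\tau\mid x)$ with respect to a measure that does not depend on $x$. Integration by parts in $x$, with the data fixed, gives
$$\mathbb E[g\cdot(S+s)]=-\mathbb E[\operatorname{div}_xg].\tag{10}$$
This holds for any vector field $g$, depending on the data and on $x$, such that $g\pi$ extended by zero is locally Lipschitz in $x$ and $g_j$, $\partial_jg_j$ and $g_j(S_j+s_j)$ are integrable. In each use below, these conditions follow from (A2), (A3) and (5).

The next lemma is a sequential form of the multivariate van Trees inequality [18]. The idea of choosing its weight matrix from a dual bound appears in [19]. We write $\operatorname{div}A=\sum_j(\partial_jA)\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors.

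**Lemma 4.** *Let $A(x)$ be a bounded, Lipschitz, symmetric matrix function on $\Theta$. Every strategy of finite risk satisfies*
$$R\ge2\,\mathbb E\operatorname{tr}A+\sum_i\mathbb E\big[N_i\big(c-\operatorname{tr}(AI_iA)\big)\big]-\mathbb E|As+\operatorname{div}A|^2,\tag{11}$$
*where $A$ and $I_i$ are evaluated at $X$.*

*Proof.* Put $e=\hat X-X$ and $Z=A(S+s)+\operatorname{div}A$. Taking $g=Ae$ in (10) gives $\mathbb E[e\cdot Z]=\mathbb E\operatorname{tr}A$. By (5),
$$\mathbb E|Z|^2=\mathbb E\operatorname{tr}(AHA)+\mathbb E|As+\operatorname{div}A|^2.$$
Now use $|e|^2\ge2e\cdot Z-|Z|^2$. ∎

The natural choice is $A=\sqrt c\,B$. The difficulty is to control its divergence when the minimizing allocation is unstable.

**Lemma 5.** *There are Lipschitz symmetric matrix functions $B_\mu$ that converge uniformly to $B$ as $\mu\downarrow0$ and satisfy $\|B_\mu\|\le C$ and $\mathbb E|\operatorname{div}B_\mu(X)|^2\le Cm$.*

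*Proof.* Let $a_\mu(x)$ minimize $F(a,x)+\mu|a|^2$ over $\mathcal A$. By strong convexity and Lemma 1(i), it is Lipschitz in $x$, with a constant depending on $\mu$. Put $M_\mu(x)=M(a_\mu(x),x)$ and $B_\mu=M_\mu^{-1}$. Lemma 1(ii) gives $\|M_\mu-M^*\|_F^2\le C\mu m$, which proves the convergence.

Let $p_j(x)=(\partial F/\partial x_j)(a_\mu(x),x)$. This function is Lipschitz, and $|p_j|\le C$. Take $x'=x+h\mathbf e_j$, $a=a_\mu(x)$ and $a'=a_\mu(x')$. Add the optimality inequalities at $x$ and $x'$, using Lemma 1(ii) at $x$. The penalties cancel, leaving
$$\begin{aligned}\kappa\|M(a'-a,x)\|_F^2&\le[F(a,x')-F(a,x)]+[F(a',x)-F(a',x')]\\&\le h\,[p_j(x)-p_j(x')]+Ch^2.\end{aligned}$$
Also $\|M(a',x')-M(a',x)\|_F\le C|h|$. Dividing by $h^2$ and letting $h\to0$, we obtain almost everywhere
$$\|\partial_jM_\mu\|_F^2\le C-\tfrac2\kappa\,\partial_jp_j.$$
Since $-\mathbb E\,\partial_jp_j=\mathbb E[p_js_j]\le C$, it follows that
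$$\sum_j\mathbb E\|\partial_jM_\mu\|_F^2\le Cm,\qquad\text{uniformly in }\mu.\tag{12}$$

Now $\operatorname{div}B_\mu=-B_\mu w$, where $w_k=\sum_l\sum_j(\partial_jM_\mu)_{kl}(B_\mu)_{lj}$. By sparsity, at most $\Lambda^2$ values of $l$ contribute for each $k$. Each row of $B_\mu$ has norm at most $C$. The Cauchy–Schwarz inequality gives
$$w_k^2\le C\sum_{l,j}(\partial_jM_\mu)_{kl}^2.$$
Sum over $k$ and apply (12). ∎

Use (11) with $A=\sqrt c\,B_\mu$. The subtracted term is at most $Cmc$, uniformly in $\mu$. Let $\mu\downarrow0$, which is justified because $\mathbb ET<\infty$. By Lemma 1(iii), the first term tends to $R_{\rm or}$ and the middle term has a nonnegative limit. This proves the lower bound in (9).

### B. Risk of the Proposed Strategy

Define $\delta_k=t_k^{-1}+L_k^{-2}$ and
$$d_k^2=\frac1m\mathbb E\|M(\bar a^k,X)-M^*(X)\|_F^2,\qquad\varepsilon_k=\frac1m\mathbb E\big[F(a^{k+1},X)-V(X)\big].$$
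The choice of stages gives
$$\delta_0\ge\tfrac12,\qquad\delta_{k+1}\ge\tfrac12\delta_k,\qquad\sum_{k=0}^qt_k\delta_k\le q+1+5n/L^2.\tag{13}$$

**Lemma 6.** *We have $d_k^2\le C\delta_k$ for $k\le q$, and $\varepsilon_k\le C\delta_k$ for $k<q$.*

*Proof.* Fix $k<q$. Write $t=t_k$, $\delta=\delta_k$ and $e=\hat X^k-X$, and evaluate $S$ and $\hat H$ at the end of stage $k$. Let $a^*(x)$ be the minimizer of $F(\cdot,x)$ of least norm, and put
$$p=\nabla_xF(a^{k+1},\hat X^k),\qquad p^*=\nabla_xF(a^*(X),X).$$
Both vectors have entries bounded by $C$. Lemma 1(i) gives
$$F(a^{k+1},X)\le F(a^{k+1},\hat X^k)-p\cdot e+C|e|^2,\qquad V(\hat X^k)\le V(X)+p^*\cdot e+C|e|^2.$$
Combine these with Lemmas 2 and 3. Since $\mathbb E|\eta|\le C\sqrt m\,\delta$, we get
$$m\varepsilon_k\le Cm\delta+\mathbb E[p^*\cdot\hat H^{-1}S]-\mathbb E[p\cdot\hat H^{-1}S].\tag{14}$$

The two expectations are small for different reasons. The vector $\hat H^{-1}p$ depends only on the data. By (10),
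$$|\mathbb E[p\cdot\hat H^{-1}S]|=|\mathbb E[p\cdot\hat H^{-1}s]|\le Cm/t.$$

The vector $p^*$ depends only on $X$. Put $\Delta=M^*(X)-\hat H/t$. This matrix is sparse, and
$$\hat H^{-1}-B/t=\hat H^{-1}\Delta B,\qquad\mathbb E\|\Delta\|_F^2\le Cm(d_k^2+t^{-1}),\tag{15}$$
where $B=B(X)$ and the bound follows from Lemma 2. By (5), $\mathbb E[p^*\cdot BS]=0$. Sparsity and Hölder's inequality therefore give
$$|\mathbb E[p^*\cdot\hat H^{-1}S]|\le C\,\mathbb E\big[\,|\hat H^{-1}p^*|_\alpha\,\|\Delta\|_F\,|BS|_{\alpha'}\big],\qquad\frac1\alpha+\frac1{\alpha'}=\frac12,\tag{16}$$
where $|\cdot|_\alpha$ is the $\ell^\alpha$ norm.

We choose $\alpha$ by an interpolation argument in the manner of Meyers [24]. The matrix $\mathrm{Id}-\gamma\hat H/t$ has norm at most $\varrho$ on $\ell^2$ and, being sparse, at most $\Lambda$ on $\ell^\infty$. By the Riesz–Thorin theorem, its norm on $\ell^\alpha$ is at most $\varrho^{2/\alpha}\Lambda^{1-2/\alpha}$. Fix $\alpha=\alpha(\Lambda)>2$ for which this is less than one. The Neumann series gives
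$$|\hat H^{-1}p^*|_\alpha\le Cm^{1/\alpha}/t.$$

For a vector $b$ with $|b|\le1/(2\Lambda)$, (A3) gives $\mathbb E_xe^{b\cdot\nabla\ell_i}\le\exp(C|b_{\mathcal I_i}|^2)$. The corresponding exponential supermartingale, together with $N_i\le Ct$, yields $\mathbb E_xe^{b\cdot S}\le e^{Ct|b|^2}$. Taking $b=\pm\kappa B(x)\mathbf e_j/\sqrt t$ shows that $\mathbb E|(BS)_j|^{\alpha'}\le Ct^{\alpha'/2}$ for every $j$. Hence
$$\mathbb E|BS|_{\alpha'}^2\le Cm^{2/\alpha'}t.$$

Substituting these bounds into (16), and then into (14), we obtain
$$\varepsilon_k\le C\big(\delta_k+d_k\sqrt{\delta_k}\big).\tag{17}$$
Lemma 1(ii), the triangle inequality and (17) give
$$d_{k+1}\le\tfrac12d_k+C\sqrt{\varepsilon_k}\le\tfrac35d_k+C\sqrt{\delta_k}.$$
Since $d_0\le C$ and $\frac35\sqrt2<1$, it follows from (13) that $d_k/\sqrt{\delta_k}\le C$ for all $k$. The bound on $\varepsilon_k$ then follows from (17). ∎

We have $n\bar a^q=t_0\bar a^0+\sum_{k<q}t_ka^{k+1}$. Convexity, Lemma 6 and (13) give
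$$\mathbb E\big[F(\bar a^q,X)-V(X)\big]\le Cm\Big(\frac{q+1}n+\frac1{L^2}\Big).\tag{18}$$

It remains to compare the actual risk with $F$. Work at the final stage, with $t=n$ and $\delta=\delta_q$. Put $e=\hat X^q-X$, $A=\hat H^{-1}$ and $Z=A(S+s)$. Now $A$ depends only on the data, and $\|A\|\le C/n$. Applying (10) to $g=Ae$ and to $g=A^2(S+s)$ gives
$$\mathbb E[e\cdot Z]=\mathbb E\operatorname{tr}A,\qquad\mathbb E|Z|^2\ge\mathbb E\operatorname{tr}(A^2J)-Cm/n^2.$$
Since $e-Z=\eta-As$, Lemma 2 gives $\mathbb E|e-Z|^2\le Cm\delta/n$. From $|e|^2=2e\cdot Z-|Z|^2+|e-Z|^2$ we conclude that
$$\mathbb E|e|^2\le\mathbb E\big[2\operatorname{tr}A-\operatorname{tr}(AHA)\big]+\mathbb E\operatorname{tr}\big(A^2(H-J)\big)+Cm\delta/n.$$

In the first term, completing the square gives
$$2\operatorname{tr}A-\operatorname{tr}(AHA)\le\operatorname{tr}H^{-1}\le n^{-1}\operatorname{tr}M(\bar a^q,X)^{-1}.$$
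In the second term, (5) allows us to replace $A^2$ by $A^2-B^2/n^2$. By (15), which also holds at stage $q$, this matrix has Frobenius norm at most $Cn^{-2}\|\Delta\|_F$. Lemmas 2 and 6 then bound the term by
$$Cn^{-2}\sqrt{m\delta}\,\sqrt{mn}\le Cm\delta/n.$$

Finally, $cT\le n^{-1}\sum_i\bar a^q_i+cK$. Altogether,
$$R\le n^{-1}\,\mathbb EF(\bar a^q,X)+Cm\delta/n.$$
Inserting (18) completes the proof of Theorem 1. ∎

### C. Agents That Cannot Identify Their Parameters

To prove Theorem 3, fix $\nu\in(0,1]$ and let $V_\nu(x)$ be the minimum of $F(a,x)$ subject to $a_i\ge\nu$ for all $i$. Redefine
$$\mathcal C=\mathcal A=[\nu,\Lambda^2/\nu]^K,\qquad a(v)=v,\qquad v_0=(1,\dots,1).$$
By (A4′), $M\succeq(\nu/\Lambda)\mathrm{Id}$ whenever all $a_i\ge\nu$. Thus $\gamma$ exists and Lemma 1(i) and (ii) hold, with constants depending on $\Lambda$ and $\nu$.

At a minimizer, $\operatorname{tr}(BI_iB)\le1$, with equality if $a_i>\nu$. For these agents (4) applies, so the minimizer lies in $\mathcal A$. Moreover,
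$$2\operatorname{tr}B=\operatorname{tr}B+\sum_ia_i\operatorname{tr}(BI_iB)\ge V_\nu-\nu K.$$
Every agent now holds at least $\lceil\nu t\rceil$ measurements, so (A4′) supplies $\tilde X$ in a bounded number of rounds.

Assumption (A4) was used nowhere else. The preceding proofs, with $V_\nu$ in place of $V$, give for $r\ge r_0(\Lambda,\nu)$
$$\sqrt c\,(\mathbb EV_\nu-\nu K)-C_\nu mc\le R^*\le R_r\le\sqrt c\,\mathbb EV_\nu+C_\nu m\Big(\frac{\sqrt c}{r^2}+c\log\frac1c\Big).$$
Here $K\le\Lambda m$, and $V_\nu\ge2m/\Lambda$ by (2). Choose first $\nu$, then $r$, and then $c_0$. ∎

## V. EVALUATION ON TWO NETWORKS

This section proves Theorem 2. In both examples each parameter is seen by two agents, and we describe the models in the rescaled coordinates of Section II-B. Every prior is proportional to $(1-x^2)^3$ on $[-1,1]$, and the noise is additive and standard Gaussian. All constants are absolute.

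### A. A Ring

Indices are taken modulo $m$. Agent $i$ observes $g(X_i,X_{i+1})$ in noise, where, for some $0<\epsilon\le1/2$,
$$g(x,y)=\Big(\psi(x)\cos y,\ \psi(x)\sin y,\ \int_0^x\sqrt{\psi^2-\psi'^2}\Big),\qquad\psi(x)=(2+2\epsilon x)^{-1/2}.$$
This map is smooth and bi-Lipschitz on $[-1,1]^2$, uniformly in $\epsilon$. Hence (A1)–(A4) hold with an absolute constant, using least squares for $\tilde X$. The information matrix is
$$I_i(x)=\frac{\mathrm{Id}_2}{2(1+\epsilon x_i)}.$$
Let $\epsilon=P^{-3/2}$ for an integer $P$ chosen below, and let $m$ be any multiple of $2P$.

*The oracle.* The oracle can shift effort between even and odd agents over long arcs. Consider
$$a_i=(1+\epsilon x_i)\big(1+(-1)^i\varphi_i\big),\qquad|\varphi_i|\le1,\quad|\varphi_i-\varphi_{i-1}|\le1.$$
Then $M$ is diagonal, with $M_{jj}=1+\frac12(-1)^j(\varphi_j-\varphi_{j-1})\ge\frac12$. Using $\sum_i(1+(-1)^i\varphi_i)=\sum_jM_{jj}$ and $z+1/z=2+(z-1)^2/z$, we obtain
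$$F(a,x)\le2m+\frac12\sum_j(\varphi_j-\varphi_{j-1})^2+\epsilon\sum_ix_i\big(1+(-1)^i\varphi_i\big).\tag{19}$$

Divide the ring into arcs of length $2P$. On an arc indexed by $i=0,\dots,2P$, put $\tau_i=1-|i-P|/P$ and $W=\sum_i(-1)^i\tau_iX_i$. The $X_i$ are independent, centered and bounded, so
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge2b\sqrt P$$
for an absolute constant $b\in(0,1)$. Choose $\varphi_i=-b\,\tau_i\operatorname{sign}W$, which vanishes at the ends of the arc. In (19), each arc contributes at most $b^2/P$ to the quadratic term and at most $-2b^2/P$ to the expectation of the last term. Therefore
$$R_{\rm or}\le m\sqrt c\,\Big(2-\frac{b^2}{2P^2}\Big).\tag{20}$$

*Local strategies.* In an $r$-round strategy, $N_i$ is a function of the random seeds and the measurement sequences of agents $i-r,\dots,i+r$. Put $D=r+2$ and $P=\lceil8D/b^2\rceil$. Then $X_{i-D}$ and $X_{i+D}$ are independent of $(N_i,X_i)$. Define
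$$w_j(x)=\epsilon\sum_{k=0}^{D-1}(-1)^k(x_{j+k}+x_{j-1-k}),\qquad A=\sqrt c\,\operatorname{diag}\big(\sqrt{1+w_j}\big).$$
Here $|w_j|\le2D\epsilon\le1/4$. The sums telescope:
$$w_i+w_{i+1}=2\epsilon x_i-(-1)^D\epsilon\,(x_{i+D}+x_{i-D}).$$
Consequently,
$$c-\operatorname{tr}(AI_iA)=(-1)^Dc\,\frac{\epsilon\,(x_{i+D}+x_{i-D})}{2(1+\epsilon x_i)}.$$
By independence, the middle term of (11) is exactly zero. The subtracted term in (11) is at most $Cmc$.

We also have $\sqrt{1+w}\ge1+w/2-w^2/2$, $\mathbb Ew_j=0$ and $\mathbb Ew_j^2\le2D\epsilon^2$. Lemma 4 gives
$$R_r\ge m\sqrt c\,\Big(2-\frac{2D}{P^3}\Big)-Cmc\ge m\sqrt c\,\Big(2-\frac{b^2}{4P^2}\Big)-Cmc.$$
Subtracting (20) and using $P\le Cr$ proves part (a). No restriction on the final estimator was used. ∎

### B. Two Agents with Crossing Information

The logarithm comes from repeated decisions near a tie, a mechanism known from bandit problems with covariates [25]. Let two agents, labeled $+$ and $-$, observe $g_\pm(X)$ in noise, where $g_\pm'(x)=\sqrt{2\pm x}$. Then $I_\pm(x)=2\pm x$ and $B(x)=(2+|x|)^{-1/2}$.

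Call a measurement *wrong* if the agent's label differs from the sign of $X$. Lemma 4 with $A=\sqrt c\,B$ gives
$$R\ge R_{\rm or}-Cc+\frac{2c}3\sum_{t\ge1}\mathbb E\big[|X|\,\mathbf 1\{T\ge t,\ \text{measurement }t\text{ is wrong}\}\big].\tag{21}$$
By Theorem 1, it suffices to consider strategies with $R\le C\sqrt c$.

Let $h_t=1/(8\sqrt t)$. The Kullback–Leibler divergence between the laws of the history before time $t$, under $x$ and under $0$, is at most $3tx^2/2$. By Pinsker's inequality, their total variation distance is at most $1/8$ for $|x|\le h_t$.

Suppose that $\mathbb P_0(T<t)\ge1/2$. Then one of the events $\{T<t,\hat X\ge0\}$ and $\{T<t,\hat X<0\}$ has probability at least $1/8$ for all $|x|\le h_t$. Integrating over $x$ of the opposite sign gives $R\ge\kappa t^{-3/2}$. For small $c$, this is impossible when $t\le c^{-1/4}$.

For every such $t$, we therefore have $\mathbb P_0(T\ge t)\ge1/2$. One of the two agents then takes measurement $t$ with probability at least $1/8$ for all $|x|\le h_t$. That agent is wrong on half of this interval, so the $t$-th summand in (21) is at least $\kappa/t$. Summing over $t\le c^{-1/4}$ proves part (b). ∎

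## VI. CONCLUSION

In regular bounded-degree networks whose agents can identify their own parameters, $O(\epsilon^{-1/2})$ rounds of communication bring the Bayes risk within a factor $1+\epsilon$ of the centralized optimum. This holds once the sampling cost is below a threshold independent of the network size, and that order of rounds is necessary in the worst case. The error of local estimation decays geometrically with the number of rounds, so the polynomial price comes from deciding who should measure. When parameters are identifiable only from neighborhoods, a number of rounds independent of the network size still suffices. The sharp rate in that case, and the effect of limiting messages to finitely many bits, remain open.

## REFERENCES

[1] S. Sihag, J. Heydari, and A. Tajer, "Sequential estimation of distributed parameters in networks," in *Proc. Conference on Information Sciences and Systems*, 2018.

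[2] P. J. Bickel and J. A. Yahav, "Asymptotically pointwise optimal procedures in sequential analysis," in *Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1967.

[3] V. J. Yohai, "Asymptotically optimal Bayes sequential design of experiments for estimation," *The Annals of Statistics*, vol. 1, 1973.

[4] G. Atia and S. Aeron, "Asymptotic optimality results for controlled sequential estimation," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2013.

[5] A. Mukherjee, A. Tajer, P.-Y. Chen, and P. Das, "Active sampling of multiple sources for sequential estimation," *arXiv:2208.05406*, 2022.

[6] X. Li and H. Zhao, "Globally-optimal greedy experiment selection for active sequential estimation," *arXiv:2402.08602*, 2024.

[7] M. Woodroofe, "A.P.O. rules are asymptotically non deficient for estimation with squared error loss," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 58, 1981.

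[8] A. Masoumian, S. Kiyani, and M. H. Yassaee, "Sequential estimation under multiple resources: A bandit point of view," *arXiv:2109.14703*, 2021.

[9] X. Fontaine, P. Perrault, M. Valko, and V. Perchet, "Online A-optimal design and active linear regression," in *Proc. International Conference on Machine Learning*, 2021.

[10] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," *The Annals of Statistics*, vol. 40, 2012.

[11] S. Kar and J. M. F. Moura, "Asymptotically efficient distributed estimation with exponential family statistics," *arXiv:1301.5047*, 2013.

[12] P. Rusmevichientong and B. Van Roy, "Decentralized decision-making in a large team with local information," *Games and Economic Behavior*, vol. 43, 2003.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2006.

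[14] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," *arXiv:0912.0338*, 2009.

[15] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *arXiv:1509.06246*, 2015.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Advances in Neural Information Processing Systems*, 2015.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[19] R. D. Gill, "Conciliation of Bayes and pointwise quantum state estimation," in *Quantum Stochastics and Information*. World Scientific, 2008.

[20] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, vol. 16, 2006.

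[21] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[22] M. F. Hutchinson, "A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines," *Communications in Statistics – Simulation and Computation*, vol. 18, 1989.

[23] E. Lelarasmee, A. E. Ruehli, and A. L. Sangiovanni-Vincentelli, "The waveform relaxation method for time-domain analysis of large scale integrated circuits," *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, vol. 1, 1982.

[24] N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Annali della Scuola Normale Superiore di Pisa*, vol. 17, 1963.

[25] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *The Annals of Applied Probability*, vol. 19, 2009.
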